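# Choice-Free Witnesses for Quantified Bit-Vector Formulas of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universally quantified bit-vector formula is equivalent to a single instance once its negated body has a *witness*, a term that denotes a solution whenever one exists. Niemetz et al. use invertibility conditions and Hilbert choice to build such terms for one literal with one occurrence of the variable. We show that their construction can fail on nested operators, and we classify the operator sets for which formulas of bounded length have small witnesses. For Boolean combinations of literals that each contain the variable at most once, three operator sets admit choice-free witnesses of size polynomial in the bit-width. When the variable occurs in no shift amount, the size is constant for the first set and logarithmic for the second. For every set contained in none of the three, equations with at most three operators already lack witnesses and invertibility conditions of polynomial size and width, unless NP ⊆ coNP/poly. We prove a corresponding dichotomy, with six tractable sets, for formulas of bounded length with several variables and repeated occurrences.

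## 1 Introduction

Verification conditions for programs and circuits often quantify over machine words, and SMT solvers usually treat these quantifiers by instantiation. The number of instances needed depends heavily on the terms chosen. For example, at bit-width $n$ the formula $\forall x.\,(x>_u a\vee x<_u b)$ has $2^n$ instances by constants, yet it is equivalent to the one instance $x\mapsto b$. The reason is that $b$ solves the negated body whenever anything does. We call such a term a *witness*.

Niemetz, Preiner, Reynolds, Barrett and Tinelli [1] proposed a systematic way to obtain witnesses. They tabulated *invertibility conditions*, which say exactly when a literal with one operator is solvable, and composed them using Hilbert's choice operator. Their main theorem [1, Thm. 3] states that this yields a witness for every literal in which the variable occurs once. They deduce that one instance suffices for such a literal. Several literals, repeated occurrences, and the removal of choice are left open.

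We address these three questions together. The difficulty lies in composition. The stated theorem fails for nested operators (Example 2), and whether it can be repaired with small terms depends on which operators are combined. Here *small* means that, for each fixed formula length $d$, the size and the intermediate widths are polynomial in the bit-width $n$. Our *contributions* are as follows.

- We construct small choice-free witnesses, correct at every width, for all Boolean combinations of single-occurrence literals over three operator sets. When the variable occurs in no shift amount, their sizes are $O(d^2)$, $2^{O(d)}\log n$ and $d^{O(d)}n^{O(1)}$ (Theorem 6).
- We prove that the subsets of these three sets are the only ones with small witnesses, unless NP ⊆ coNP/poly. Under the same assumption, even $(x\mathbin{\&}k)\bmod s\approx t$ has no small invertibility condition.
- We give the analogous classification for arbitrary quantifier-free bodies with several quantified variables (Theorem 18).
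- We conclude that counterexample-guided instantiation needs at most one small instance in every tractable case. In all other cases, under the same assumption, no selection function always succeeds with polynomially many small instances (Theorem 19).

*Related work.* The approach of [1] has a journal presentation [2]; our comments and theorem numbers refer to the arXiv version of [1]. Many of its conditions were later proved for all widths [3,4], and [3] introduced explicit conditional inverses for literals with one operator. Niemetz and Preiner [5] study single operators when some bits of the variable are prescribed. Lemma 13 shows that this problem is NP-hard for remainder.

John and Chakraborty [6] eliminate quantifiers from linear modular constraints. The closest treatment of nested operators in several literals is by Graham-Lengrand et al. [7]. They pull wrap-around intervals back through addition, negation, extraction and zero padding to explain a conflict in a given model. Lemma 9 uses the same idea, independently of a model and including division. Kovásznai et al. [8] determine the complexity of bit-vector fragments with unbounded formula length, and Akshay et al. [9] study Skolem circuits for Presburger arithmetic.

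Our other tools also have precedents. They are automata for addition [10], parallel prefix computation [11], simulation of automata by word operations [12], integer linear encodings of bit-vectors [13], and Schaefer's tractable classes [17]. The hardness of finding a divisor in an interval is attributed to Alon and Kilian [16, notes to Ch. 2], and encoding weights by nearby primes is folklore. We prove the version we need.

## 2 Preliminaries

We use the SMT-LIB theory of fixed-size bit-vectors with the signature of [1]. It has equality $\approx$, unsigned and signed comparisons, the unary operators $\sim$, $-$ and extraction $[l':l]$, and the ten binary operators

$$+,\quad \cdot,\quad \mathbin{\&},\quad \mid,\quad \div,\quad \bmod,\quad \ll,\quad \gg,\quad \gg_a,\quad \circ .$$

The width of a term $e$ is $\kappa(e)$. Values of width $w$ are identified with integers in $[0,2^w)$, and bit $0$ is the least significant. We have $u\div0=2^w-1$ and $u\bmod0=u$. The terms we construct may also use the SMT-LIB operator $\mathrm{ite}$.

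Let $\psi[\boldsymbol x]$ be quantifier-free. We call the variables $\boldsymbol x$ its *unknowns*. A term is *open* if it contains an unknown and *fixed* otherwise. The maximal fixed bit-vector subterms of $\psi$ are its *parameters*, and we treat them as variables.

The *length* $d$ of $\psi$ is the number of nodes in its syntax tree. The *width* of an expression is the largest width of a subterm, and $n\ge2$ always bounds the width of $\psi$. The *size* of a constructed expression is the number of its distinct subexpressions, so sharing is free and a constant counts as one.

We distinguish the ways in which an operator meets the unknowns. Writing $\square$ for an open argument and $s$ for a fixed one, a binary operator $\diamond$ has the *simple uses* $\square\diamond s$ and $s\diamond\square$, and the *double use* $\square\diamond\square$. The two simple uses of a commutative operator are identified, and each unary operator has one simple use. This gives 19 simple and 10 double uses.

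For a set $O$ of uses, an *$O$-formula* is one whose open subterms involve only uses in $O$. Relations, Boolean connectives and parameters are unrestricted. A formula is *linear* if it has one unknown, which occurs at most once in each atom. A *mask* is either of the uses $\square\mathbin{\&}s$ and $\square\mid s$.

We rely on the following published results.

- **(F1)** Subset sum, exact cover by 3-sets, and monotone SAT are NP-complete [18]. In monotone SAT, each clause has only positive or only negative literals. Formulas in 2-CNF, Horn form or dual Horn form can be solved in polynomial time [17].
- **(F2)** Integer feasibility of a linear system with $m$ variables and encoding length $L$ is decidable in deterministic time $m^{O(m)}L^{O(1)}$ [14,15].
- **(F3)** For all sufficiently large $z$, the interval $[z,z+z^{2/3}]$ contains a prime [19].
- **(F4)** Polynomial-size circuits with unbounded fan-in AND and OR gates and negations need depth $\Omega(\log n/\log\log n)$ to compute the parity of $n$ bits [20].

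The inclusion NP ⊆ coNP/poly would collapse the polynomial hierarchy [21].

## 3 Witnesses for Linear Bit-Vector Constraints

This section defines witnesses and determines for which operators linear formulas have small ones.

**Definition 1 (Witness).** A *witness* for $\psi[\boldsymbol x]$ is a tuple $\boldsymbol r$ of terms, built from constants and the parameters of $\psi$ without choice functions, such that $\psi[\boldsymbol r]\Leftrightarrow\exists\boldsymbol x.\,\psi$ is valid.

An invertibility condition is a quantifier-free formula without unknowns that is equivalent to $\exists\boldsymbol x.\,\psi$. Every witness thus provides one, namely $\psi[\boldsymbol r]$.

The procedure $\mathsf{solve}$ of [1] works from the outermost operator inwards. For an operator without an unconditional inverse, it chooses a suitable argument value by a term $\varepsilon y.\,(\phi_c\Rightarrow\ell[y])$, where $\phi_c$ is the tabulated condition for $\ell$.

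*Example 2.* Let $\ell[x]$ be $(x\mid\mathtt{10})\mathbin{\&}\mathtt{01}\approx\mathtt{01}$, which has the solution $x=\mathtt{01}$. The procedure forms

$$t_1=\varepsilon y.\,(\mathtt{01}\mathbin{\&}\mathtt{01}\approx\mathtt{01}\Rightarrow y\mathbin{\&}\mathtt{01}\approx\mathtt{01}),\qquad r=\varepsilon y.\,((t_1\mid\mathtt{10})\approx t_1\Rightarrow (y\mid\mathtt{10})\approx t_1).$$

Let $\varepsilon$ select the least admissible value. Then $t_1=\mathtt{01}$, the premise inside $r$ is false, and $r=\mathtt{00}$. Hence $\ell[r]$ is false, and $\ell[r]\Leftrightarrow\exists x.\,\ell$ is not valid. The proof of [1, Thm. 3] assumes that the value chosen for the outer operator is attained by the inner term, which fails here. △

One might hope for a repair that uses more careful choices or several instances. Our lower bounds account for both.

**Definition 3 (Cover).** A *cover* of $\psi[\boldsymbol x]$ consists of a quantifier-free formula $\theta$ and tuples $\boldsymbol r_1,\dots,\boldsymbol r_m$, all choice-free and built over the parameters and fresh variables $\boldsymbol k$, such that

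$$\exists\boldsymbol k.\,\theta\qquad\text{and}\qquad\theta\wedge\psi[\boldsymbol x]\Rightarrow\bigvee_i\psi[\boldsymbol r_i]$$

are valid. Its size is $m$ plus the total size of these expressions.

The variables $\boldsymbol k$ stand for choice terms and $\theta$ for their bodies, as in the implementation of [1]. A witness is a cover with $\theta=\top$. An invertibility condition $\phi_c$ gives a cover with $\theta=(\phi_c\Rightarrow\psi[\boldsymbol k])$ and $\boldsymbol r_1=\boldsymbol k$.

**Definition 4.** Consider a class of formulas that is closed under changing parameters.

1. It is *tractable* if, for every $d$, witnesses for its members of length at most $d$ can be computed in time polynomial in $n$.
2. It is *hard* if, for some $d$, satisfiability of its members of length at most $d$ with constant parameters is NP-hard. Widths are written in unary, and the polynomial-time many-one reduction may use polynomial advice.

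**Lemma 5.** *Unless NP ⊆ coNP/poly, for every hard class there is a $d$ such that its members of length at most $d$ do not have covers of size and width polynomial in $n$.*

*Proof.* Take $d$ from Definition 4 and suppose such covers exist. Up to renaming, there are polynomially many formulas of length at most $d$ and width at most $n$ whose parameters are distinct variables. Supply covers for those in the class as advice.

Given a member $\psi$ with constant parameters, substitute the constants into the corresponding cover. By Definition 3, $\psi$ is unsatisfiable exactly when some $\boldsymbol k$ satisfies $\theta\wedge\bigwedge_i\neg\psi[\boldsymbol r_i]$. Such a $\boldsymbol k$ can be guessed and checked in polynomial time. Thus coNP ⊆ NP/poly, which is equivalent to the excluded inclusion. ∎

Table 1 defines a *monotone* set $\mathsf M$, a *bitwise* set $\mathsf B$ and an *arithmetic* set $\mathsf A$.

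| Uses | $\mathsf M$ | $\mathsf B$ | $\mathsf A$ |
|---|:-:|:-:|:-:|
| ${\sim}\square,\ -\square,\ \square+s,\ \square\gg s,\ \square\gg_a s,\ \square\circ s,\ s\circ\square$ | ✓ | ✓ | ✓ |
| $s\ll\square,\ s\gg\square,\ s\gg_a\square$ | ✓ | ✓ | ✓ |
| $\square\ll s,\ \square[l':l]$ | | ✓ | ✓ |
| $\square\div s$ | ✓ | | ✓ |
| $s\div\square$ | ✓ | | |
| $\square\mathbin{\&}s,\ \square\mid s$ | | ✓ | |
| $\square\cdot s,\ \square\bmod s$ | | | ✓ |
| $s\bmod\square$ | | | |

**Table 1.** The 19 simple uses and the three tractable sets.

**Theorem 6.** *Let $O$ be a set of simple uses. If $O$ is contained in $\mathsf M$, $\mathsf B$ or $\mathsf A$, then the linear $O$-formulas are tractable. Such a formula, of length $d$ and with $h$ open shift amounts, has a witness of width $O(dn)$ and of size*

1. *$(n+1)^h\cdot O(d^2)$ if $O\subseteq\mathsf M$, which improves to $O(d)$ for a literal with $h=0$;*
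2. *$(n+1)^h\cdot2^{O(d)}\log n$ if $O\subseteq\mathsf B$, without using $\cdot$, $\div$ or $\bmod$;*
3. *$(n+1)^h\cdot d^{O(d)}n^{O(1)}$ if $O\subseteq\mathsf A$.*

*For every other $O$, the linear $O$-equations with at most three operators form a hard class.*

We prove the upper bounds in Section 3.1 and hardness in Section 3.2.

### 3.1 Constructing Witnesses

The first two lemmas apply to any number of unknowns.

**Lemma 7.**

1. *Let $\boldsymbol r_1,\dots,\boldsymbol r_m$ be choice-free tuples over the parameters such that $\psi\Rightarrow\bigvee_i\psi[\boldsymbol r_i]$ is valid. Then $\psi$ has a witness of additional size $O(md)$.*
2. *Suppose a deterministic algorithm, given $\psi$ and values of its parameters, finds a solution in time $T\ge dn$ whenever one exists. Then a witness can be constructed in time $T^{O(1)}$.*

*Proof.* For part 1, use nested $\mathrm{ite}$ terms to select the first $\boldsymbol r_i$ that satisfies $\psi$, or $\boldsymbol r_m$ if none does.

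For part 2, unroll $T$ steps of the algorithm into a Boolean circuit whose inputs are the bits of the parameters. Extract these bits, simulate the gates on words of width one, and concatenate the outputs. ∎

Call a set of uses *closed* if with each double use it contains the simple uses of the same operator.

**Lemma 8.** *Let $O$ be closed. An $O$-formula $\psi$ with $h$ open shift amounts is equivalent to a disjunction of at most $(n+1)^h$ $O$-formulas of length $O(d)$ without open shift amounts. These are linear if $\psi$ is.*

*Proof.* Let $e_1,\dots,e_h$ be the open amounts and let $w_i=\kappa(e_i)$. For a tuple $\boldsymbol j$ with $0\le j_i\le w_i$, conjoin to $\psi$ the literal $e_i\approx j_i$ if $j_i<w_i$, and $e_i\ge_u w_i$ otherwise. Then replace $e_i$ by $j_i$ wherever it serves as a shift amount, including inside the new literals.

Shifting by more than $w_i$ has the same effect as shifting by $w_i$. By induction from the innermost amount outwards, the new formula therefore holds exactly when $\psi$ holds and $\min(e_i,w_i)=j_i$ for all $i$. No node of $\psi$ is duplicated in the result. A use can only disappear or change from double to simple. ∎

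By Lemmas 7 and 8, it suffices to prove the upper bounds for $h=0$. We may also *normalize* the formula with the following identities, where $w=\kappa(u)$, $\mu=2^{w-1}$ and $\sigma=\min(s,w-1)$:

$$-u={\sim}u+1,\qquad u\gg_a s=((u+\mu)\gg\sigma)+(-(\mu\gg\sigma)),$$

$$u<_s u'\Leftrightarrow u+\mu<_u u'+\mu,\qquad u\approx u'\Leftrightarrow\neg(u<_u u')\wedge\neg(u'<_u u).$$

The second and third hold because the signed value of $u$ is $((u+\mu)\bmod2^w)-\mu$. A normalized formula has only the relation $<_u$, and it has no open shift amount and no use of $-$ or $\gg_a$. Normalization multiplies the length by at most a constant. It preserves linearity and each of $\mathsf M$, $\mathsf B$ and $\mathsf A$.

*Monotone operators.* A *cut* of a set $S$ of $w$-bit values is a value $v$ such that exactly one of $v$ and $(v-1)\bmod2^w$ lies in $S$.

**Lemma 9.** *A normalized linear $\mathsf M$-formula with $k\ge1$ atoms has a witness of size $O(kd)$.*

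*Proof.* For each use $f$, with argument width $w$, we define a function $f^*$ such that every cut of $f^{-1}(S)$ equals $f^*(c)$ for some cut $c$ of $S$. For $\square+s$ take $f^*(c)=(c-s)\bmod2^w$. All remaining uses are monotone in the unsigned order.

If $f$ is non-decreasing, let $f^*(c)$ be the least $u$ with $f(u)\ge c$, or $0$ if there is none. Let $v$ be a cut of $f^{-1}(S)$.

- If $v\ne0$, then $S$ has a cut $c$ with $f(v-1)<c\le f(v)$, so $f^*(c)=v$.
- If $v=0$, walk upwards from $f(2^w-1)$ to $f(0)$, wrapping around. We meet a cut $c$ with $c>f(2^w-1)$ or $c\le f(0)$. Either way $f^*(c)=0$.

If $f$ is non-increasing, let $f^*(c)$ be the least $u$ with $f(u)<c$, or $0$ if there is none. The same argument gives a cut $c$ with $f(v)<c\le f(v-1)$ when $v\ne0$, and one with $c>f(0)$ or $c\le f(2^w-1)$ when $v=0$. Again $f^*(c)=v$.

Table 2 lists these functions. Each is a term of constant size, evaluated at width $2n+1$.

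| $f$ | Direction | $f^*(c)$ |
|---|---|---|
| $\square\div s$ | non-decreasing | $cs$ |
| $\square\gg s$ | non-decreasing | $c\,2^{\min(s,w)}$ |
| $\square\circ s$ | non-decreasing | $\lceil\max(c-s,0)/2^{\kappa(s)}\rceil$ |
| $s\circ\square$ | non-decreasing | $\max(c-2^ws,0)$ |
| ${\sim}\square$ | non-increasing | $2^w-c$ |
| $s\div\square$ | non-increasing | $\lfloor s/c\rfloor+1$, or $0$ if $c=0$ |

**Table 2.** Pulling back cuts. Entries are integer expressions, replaced by $0$ when at least $2^w$.

The cuts of $\{u:u<t\}$ lie in $\{0,t\}$, and those of $\{u:t<u\}$ lie in $\{0,t+1\}$. Pulling these back to $x$ gives at most $2k$ terms of total size $O(d)$. Every cut of the solution set of $\psi$ is a cut for some atom, so it is the value of one of these terms.

A nonempty solution set either contains one of its own cuts or contains every value. Hence Lemma 7 applies to these terms together with $0$. ∎

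*Example 10.* For $s\div(x+a)<_u t\wedge b<_u x$, the proof gives the candidates $-a$, $(s\div t)+1-a$, $b+1$ and $0$. At every width, the formula is solvable exactly when one of them solves it. △

*Bitwise operators.* Additions and bitwise operators can be evaluated from the lowest bit upwards while remembering only the carries. Shifts by parameters seem to prevent this, since they move bits arbitrarily far. We avoid the problem by storing each value in a window of a wider word and moving the window instead.

Consider a normalized formula whose uses lie in $\mathsf B$ or are double uses of $+$, $\mathbin{\&}$ and $\mid$. Give each unknown $x$ a constant *offset* $o(x)\in[dn,(d+1)n]$, and propagate offsets by the second column of Table 3. All offsets are fixed terms.

The formula is *aligned* if the offsets of the unknowns can be chosen so that two open arguments of the same operator or atom always have equal offsets. Linear formulas satisfy this vacuously.

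| $e$ | $o(e)$ | $\hat e$ |
|---|---|---|
| $x$ | $o(x)$ | $X\mathbin{\&}K_e$ |
| ${\sim}u$ | $o(u)$ | ${\sim}\hat u\mathbin{\&}K_e$ |
| $u\diamond u'$ with $\diamond\in\{+,\mathbin{\&},\mid\}$ | $o(u)$ | $(\hat u\diamond\hat u')\mathbin{\&}K_e$ |
| $u\ll s$ | $o(u)-\min(s,\kappa(u))$ | $\hat u\mathbin{\&}K_e$ |
| $u\gg s$ | $o(u)+\min(s,\kappa(u))$ | $\hat u\mathbin{\&}K_e$ |
| $u[l':l]$ | $o(u)+l$ | $\hat u\mathbin{\&}K_e$ |
| $u\circ s$ | $o(u)-\kappa(s)$ | $\hat u\mid(s\ll o(e))$ |
| $s\circ u$ | $o(u)$ | $\hat u\mid(s\ll(o(u)+\kappa(u)))$ |

**Table 3.** Translation to width $W=(2d+2)n$. Here $u$ is open, $K_e=(2^{\kappa(e)}-1)\ll o(e)$, and parameters are zero-extended. A parameter $s$ paired with $u$ under $+$, $\mathbin{\&}$, $\mid$ or $<_u$ is translated as $\hat s=s\ll o(u)$.

**Lemma 11.** *An aligned formula has a witness of size $2^{O(d)}\log n$ that does not use $\cdot$, $\div$ or $\bmod$.*

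*Proof.* We translate the formula to a path problem and solve that problem with word operations.

*Translation.* Each operator changes the offset by at most $n$, so all windows fit into $W$ bits. For each unknown $x$ introduce a $W$-bit variable $X$, and read $x$ from its window in $X$. By induction along Table 3, $\hat e$ has the value $2^{o(e)}e$. In particular, an atom $u<_u u'$ containing an unknown holds exactly when the $W$-bit addition ${\sim}\hat u+\hat u'$ overflows.

The translated terms are built from the variables $X$ and fixed words using only bitwise operators and additions. There are $c\le d$ such additions, counting those for atoms. Let $Q=\{0,1\}^c$ be the set of carry vectors.

Form a graph on $\{0,\dots,W\}\times Q$. It has an edge from $(i,p)$ to $(i+1,q)$ labelled $b$ if incoming carries $p$, together with bits $b$ of the variables $X$ at position $i$, produce outgoing carries $q$. For given $p,q,b$, this is the same Boolean function of the $i$-th bits of the fixed words for every $i$. So there is a word $E^b_{pq}$ of size $O(d)$ whose bit $i$ records this edge.

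Let $\alpha_q$ be $\psi$ with each atom containing an unknown replaced by its carry in $q$. Call $(W,q)$ *accepting* if $\alpha_q$ holds. The solutions of the translated formula are exactly the label sequences of paths from $(0,\boldsymbol0)$ to accepting vertices.

*Reachability.* Consider any graph on these layers, given by words $F_{pq}$ whose bit $i$ records an edge from $(i,p)$ to $(i+1,q)$. Let formulas $\iota_q$ specify the initial vertices $(0,q)$. Writing $\bigvee$ for bitwise disjunction, put

$$F^{(0)}_{pq}=F_{pq},\qquad F^{(j+1)}_{pq}=\bigvee_{p'}\Bigl(F^{(j)}_{pp'}\mathbin{\&}\bigl(F^{(j)}_{p'q}\gg2^j\bigr)\Bigr),$$

$$R^{(0)}_q=\mathrm{ite}(\iota_q,1,0),\qquad R^{(j+1)}_q=R^{(j)}_q\mid\bigvee_p\Bigl(\bigl(R^{(j)}_p\mathbin{\&}F^{(j)}_{pq}\bigr)\ll2^j\Bigr).$$

By induction, bit $i$ of $F^{(j)}_{pq}$ records a path from $(i,p)$ to $(i+2^j,q)$. Likewise, bit $i$ of $R^{(j)}_q$ is set exactly when $i<2^j$ and $(i,q)$ is reachable. Thus $\lceil\log_2W\rceil$ rounds of $O(|Q|^3)$ operations compute reachability in layers $0,\dots,W-1$.

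The mirror image of this construction computes backward reachability in layers $1,\dots,W$. It transposes $F$, exchanges $\ll$ and $\gg$, and starts from $2^{W-1}$ instead of $1$.

*Selecting a path.* Call a vertex *live* if it reaches an accepting vertex. Backward reachability for $F_{pq}=\bigvee_bE^b_{pq}$ gives words $G_q$ whose bit $i$ says that $(i+1,q)$ is live. Order the labels and put

$$Y^b_p=\bigvee_q\bigl(E^b_{pq}\mathbin{\&}G_q\bigr),\qquad Z^b_p=Y^b_p\mathbin{\&}{\sim}\bigvee_{b'<b}Y^{b'}_p,\qquad D_{pq}=\bigvee_b\bigl(Z^b_p\mathbin{\&}E^b_{pq}\bigr).$$

In the graph $D$, each live vertex below layer $W$ has exactly one outgoing edge, and this edge leads to a live vertex. Compute forward reachability $R_p$ in $D$ from $(0,\boldsymbol0)$.

If $\psi$ is solvable, the reachable vertices form a single accepting path. Its label at position $i$ is $b$ exactly when bit $i$ of $\bigvee_p(R_p\mathbin{\&}Z^b_p)$ is set. Define $X$ as the disjunction of these words over the labels $b$ that assign $1$ to $X$. Extracting the window of each $X$ gives a witness. There are at most $2^d$ labels and $2^d$ carry vectors, so the size is $2^{O(d)}\log n$. ∎

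*Arithmetic operators.* We include the double uses needed in Section 4.

**Lemma 12.** *A normalized formula over $\mathsf A\cup\{\square+\square,\ \square\circ\square\}$, with any number of unknowns, has a witness of size $d^{O(d)}n^{O(1)}$.*

*Proof.* Fix values for the parameters. Introduce an integer variable for each distinct open subterm, bounded according to its width. Relate a result $v$ of width $w$ to its arguments as follows, with fresh integer variables $q$ and $\rho$.

- For ${\sim}u$, require $v=2^w-1-u$.
- For $u+u'$, require $v=u+u'-2^wq$.
- For $u\cdot s$, require $v=su-2^wq$.
- For $u\div s$ and $u\bmod s$ with $s\ne0$, require $u=sq+\rho$ and $0\le\rho<s$, and set $v=q$ or $v=\rho$, respectively. For $s=0$, set $v=2^w-1$ or $v=u$.
- Treat $u\ll s$ and $u\gg s$ as multiplication and division by the integer $2^{\min(s,w)}$.
- For $u\circ u'$, require $v=2^{\kappa(u')}u+u'$.
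- For $u[l':l]$, require $u=2^{l'+1}q+2^lv+\rho$ and $0\le\rho<2^l$.

These constraints are linear because $s$ has a known value. Each of the at most $2^d$ truth assignments to the atoms that make $\psi$ true adds one linear inequality per atom. The resulting systems have $O(d)$ variables and constraints, with coefficients of $O(n)$ bits.

By (F2) and binary search on the unknowns, we find a solution in time $d^{O(d)}n^{O(1)}$ if there is one. Apply Lemma 7. ∎

All three constructions have width $O(dn)$ and take time polynomial in $n$ and their size bounds. This proves the positive part of Theorem 6.

### 3.2 Proving Hardness

A *submask* of $K$ is a number whose one-bits are among those of $K$. At width $w$, the term $x\mathbin{\&}K$ ranges over the submasks $y$ of $K$, and $x\mid{\sim}K$ ranges over the corresponding values $2^w-1-y$. Either mask also lets one equation prescribe any set of bits of a term.

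**Lemma 13.** *If $O$ contains a mask and one of $\square\cdot s$, $\square\bmod s$ and $\square\div s$, then the linear $O$-equations with at most three operators are hard. No advice is needed, and two operators suffice for $\bmod$.*

*Proof.* Take a subset sum instance with positive weights $a_0,\dots,a_{m-1}$ and target $1\le b\le\sum a_i$. Let $\beta=2^g$ be the least power of two above $2\sum a_i$, and put

$$J=\sum_{i<m}\beta^i,\qquad P=\sum_{i<m}a_i\beta^{m-1-i}.$$

The submasks of $J$ are the numbers $z=\sum\xi_i\beta^i$ with $\xi_i\in\{0,1\}$. In base $\beta$, neither $zP$ nor $(z+1)P$ produces a carry. Their digits at position $m-1$ are $\sum\xi_ia_i$ and $a_0+\sum\xi_ia_i$.

*Multiplication.* Work at width $gm$. With $\mathbin{\&}$, require digit $m-1$ of $(x\mathbin{\&}J)\cdot P$ to be $b$. With $\mid$, the term $(x\mid{\sim}J)\cdot(-P)$ ranges over the values $(z+1)P\bmod\beta^m$, so require that digit to be $a_0+b$. One further mask expresses either requirement.

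*Remainder.* Work at width $w=4gm$ and put

$$s=1+\beta^mP+\beta^{3m},\qquad t=(\beta-b)\beta^{2m-1}<s.$$

Let $K$ have base-$\beta$ digit $1$ at positions $0,\dots,m-1$, digit $0$ at position $2m-1$, and digit $\beta-1$ at all other positions below $4m$. We claim that the instance is solvable exactly when some submask $y$ of $K$ satisfies $y\bmod s=t$.

Such a $y$ has the form

$$y=zs+t=z+\beta^m\bigl(zP+(\beta-b)\beta^{m-1}\bigr)+\beta^{3m}z\tag{1}$$

with $z\ge0$. Since $y<\beta^{4m}$, we have $z<\beta^m$. Hence $z$ forms the lowest $m$ digits of $y$ and is a submask of $J$. Digit $2m-1$ of $y$ is then $(\sum\xi_ia_i-b)\bmod\beta$. This digit vanishes, so $\sum\xi_ia_i=b$.

Conversely, let $z$ encode a solution and define $y$ by (1). The parenthesized number is at most $(\beta^m-1)^2+\beta^m-1<\beta^{2m}$. The three summands therefore occupy the disjoint digit ranges $[0,m)$, $[m,3m)$ and $[3m,4m)$. Digit $2m-1$ is zero, so $y$ is a submask of $K$. This proves the claim.

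The required equation is $(x\mathbin{\&}K)\bmod s\approx t$ or $(x\mid{\sim}K)\bmod s\approx\bar t$, where $\bar t=(2^w-1-t)\bmod s$.

*Division.* Keep $s,t,K$ and work at width $2w$. The terms $x\mathbin{\&}(2^wK)$ and $x\mid{\sim}(2^wK)$ range over numbers $2^wy'+\rho$. In the first case $y'=y$ and $\rho=0$, and in the second $y'=2^w-1-y$ and $\rho=2^w-1$, where $y$ ranges over the submasks of $K$. After division by $s$, the lowest $w$ bits have the value

$$\left\lfloor\frac{2^w(y'\bmod s)+\rho}{s}\right\rfloor .$$

This is strictly increasing in $y'\bmod s$, since $s\le2^w$. One further mask therefore tests whether $y'\bmod s$ equals $t$ or $\bar t$, respectively. ∎

When the unknown occurs in a divisor, we reduce from the following *divisor problem*: given an odd $N\ge1$ and integers $L,T\ge1$, does $N$ have a divisor $y$ with $L\le y<L(1+1/T)$? We write $U$ for the largest integer in this interval.

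**Lemma 14.** *The divisor problem is NP-hard under polynomial-time many-one reductions with polynomial advice.*

*Proof.* Consider exact cover by 3-sets on $\{0,\dots,3m-1\}$. We may assume that $m$ is large. For each triple $S$ put $a_S=\sum_{i\in S}(m+1)^i$, and let $b=\sum_{i<3m}(m+1)^i$. A family of $m$ triples is an exact cover exactly when its weights sum to $b$, since no carries occur in base $m+1$.

Let $H=2m^2(b+1)^2$. Apply (F3) to $H^5(H+a_S)\le2H^6$ to obtain a prime

$$p_S=H^5(H+a_S+\eta_S),\qquad0\le\eta_S<2/H\le1/(2m).$$

These primes are odd and distinct, lie in $[H^6,2H^6]$, and have $O(m\log m)$ bits. Their list depends only on $m$ and serves as advice. Let $N$ be the product of the $p_S$ over the triples of the instance, and put $T=H+b$ and $L=H^{6m-1}T$.

The interval $[L,L(1+1/T))$ lies within $[H^{6m},2H^{6m}]$. A product of fewer than $m$ of the primes is at most $(2H^6)^{m-1}<H^{6m}$. A product of more than $m$ is at least $H^{6m+6}>2H^{6m}$.

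For a family of exactly $m$ triples, put $E=\sum(a_S+\eta_S)/H$. Then $E\le m(b+1)/H\le1$ and $HE^2\le1/2$. Moreover,

$$1+E\le\prod\Bigl(1+\frac{a_S+\eta_S}{H}\Bigr)\le e^E\le1+E+E^2.$$

Since $\sum\eta_S<1/2$, it follows that $\prod p_S=H^{6m-1}(H+\sum a_S+\vartheta)$ with $0\le\vartheta<1$. This product lies in the interval exactly when $\sum a_S=b$. ∎

**Lemma 15.** *The values of $s\bmod x$ are $s$ and the numbers $y$ with $0\le2y<s$. Each such value $y$ is attained at $x=s-y$.*

*Proof.* If $x=0$ or $x>s$, the value is $s$. Otherwise the remainder $y$ satisfies $y<x$ and $y\le s-x$, so $2y<s$. Conversely, if $2y<s$ then $s-y>y$, and $s\bmod(s-y)=y$. ∎

**Lemma 16.** *The linear $O$-equations with two operators are hard if*

1. *$O$ contains $s\bmod\square$, or*
2. *$O$ contains $s\div\square$ and one of $\square\ll s$, extraction, $\square\cdot s$, $\square\bmod s$, or a mask.*

*Proof.* Take an instance $N,L,T$ of the divisor problem.

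*Part 1.* At a width large enough for the constants, consider

$$(N+L-1)\bmod\bigl((2U+2)\bmod x\bigr)\approx L-1.$$

By Lemma 15, the inner term ranges over the values $y\in[0,U]\cup\{2U+2\}$. The equation fails for $y=0$. For $y>0$, it holds exactly when $y$ divides $N$ and $y\ge L$. The even number $2U+2$ does not divide $N$, so the reduction is correct.

*Part 2.* Let $\tau=T+1$ and $c=L\tau$. Take the least $g$ with $2^g>2N\tau+c$, put $s=2^gN-c$, and choose the least width $w$ with $2^w>2^gN$. We claim that

$$s\div x\equiv-\tau\pmod{2^g}\quad\Longleftrightarrow\quad x\text{ divides }N\text{ and }L\le x\le U.\tag{2}$$

For $x=0$ both sides fail, because $s\div0\equiv-1$ and $2\le\tau<2^g$. For $x\ge1$, the left side says that $\lfloor s/x\rfloor=2^gj-\tau$ for some integer $j\ge1$. This equality is equivalent to

$$xT-c<2^g(xj-N)\le x\tau-c.\tag{3}$$

If it holds, then $x\le s/(2^g-\tau)\le2N$. Both outer expressions in (3) then have absolute value below $2^g$, which forces $xj=N$. Now (3) reads $xT<L\tau\le x\tau$, that is, $L\le x\le U$. Conversely, for such a divisor, $j=N/x$ satisfies (3). This proves (2).

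The left side of (2) prescribes the lowest $g$ bits of $s\div x$. One application of any listed use isolates these bits: shift left by $w-g$, extract them, multiply by $2^{w-g}$, reduce modulo $2^g$, or mask the other bits. ∎

*Proof of Theorem 6, concluded.* Suppose $O$ lies in none of $\mathsf M,\mathsf B,\mathsf A$. If it contains $s\bmod\square$, use Lemma 16(1). Otherwise, if it contains $s\div\square$, then $O\not\subseteq\mathsf M$ supplies the second use needed for Lemma 16(2). In the remaining case, $O\not\subseteq\mathsf A$ supplies a mask, and $O\not\subseteq\mathsf B$ supplies one of the three arithmetic uses in Lemma 13. ∎

Although $s\bmod\square$ belongs to no tractable set, one innermost application is harmless. Let $x$ not occur in $\chi[y]$, and let $r$ be a witness for

$$\chi[y]\wedge\bigl(y\approx s\vee y<_u s-(s\gg1)\bigr).$$

By Lemma 15, $s-r$ is a witness for $\chi[s\bmod x]$. The extra conjunct adds no uses. Together with Theorem 6, this gives small choice-free witnesses for every literal tabulated in [1].

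### 3.3 Bounding the Size from Below

The logarithmic factor in Theorem 6(2) is close to optimal for the operators that the construction uses. The exponential dependence on $d$ also meets a standard barrier.

**Proposition 17.**

1. *There are linear $\mathsf B$-formulas of constant length, without shifts, for which every witness or invertibility condition of polynomial width that avoids $\cdot$, $\div$ and $\bmod$ has size $\Omega(\log n/\log\log n)$.*
2. *If $\bigwedge_{j=1}^m(x\mathbin{\&}s_j\not\approx t_j)$ at width $3m$ has witnesses of size and width $2^{o(m)}$, then 3-SAT with $m$ clauses has circuits of size $2^{o(m)}$.*

*Proof.* For part 1 and $j\in\{0,1,2\}$, let $b_j$ have its one-bits at the positions $i\le n-2$ with $i\equiv j\pmod3$. Consider

$$x\mathbin{\&}(1+2^{n-1})\approx0\ \wedge\ \bigwedge_{j=0}^2\Bigl(\bigl((x\mathbin{\&}3b_j)+b_j\bigr)\mathbin{\&}2b_j\approx t\mathbin{\&}2b_j\Bigr).$$

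Adding one to an isolated two-bit field leaves the exclusive or of its bits in the upper position. So the formula says that $x_0=x_{n-1}=0$ and $x_i\oplus x_{i+1}=t_{i+1}$ for all $i\le n-2$. It is solvable exactly when $t_1,\dots,t_{n-1}$ have even parity.

All permitted operators and relations have unbounded fan-in circuits of constant depth and polynomial size. A witness or condition of size $k\le\log n$ therefore gives a polynomial-size parity circuit of depth $O(k)$. Apply (F4).

For part 2, let $s_j$ mark the variables of the $j$-th clause and $t_j$ its negated variables, with tautologies excluded. The $j$-th literal then expresses that clause. Evaluating the formula at the witness decides satisfiability, and each operator has circuits of size polynomial in its width. ∎

## 4 Witnesses for Arbitrary Bit-Vector Constraints

We now allow several unknowns, repeated occurrences and double uses. The classification changes because one atom can compare two functions of the same unknown. Define two auxiliary sets.

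- $\mathsf C$ consists of ${\sim}\square$, $-\square$, all uses of $+$, $\mathbin{\&}$ and $\mid$, and the uses $s\ll\square$, $s\gg\square$ and $s\gg_a\square$.
- $\mathsf V$ consists of the two masks, extraction, and all uses of $\circ$ and of the three shifts.

**Theorem 18.** *The class of all $O$-formulas is tractable if $O$ is contained in one of the following sets, and hard otherwise:*

1. *$\mathsf A$ together with the double uses of $+$, $\circ$ and the three shifts;*
2. *$\mathsf C\cup\{s\circ\square\}$;*
3. *$\mathsf C\cup\{\square\circ s\}$;*
4. *$\mathsf V\cup\{{\sim}\square,\,-\square\}$;*
5. *$\mathsf V\cup\{\square\mathbin{\&}\square\}$;*
6. *$\mathsf V\cup\{\square\mid\square\}$.*

*The size bound of Theorem 6(3) holds for set 1, and that of Theorem 6(2) for sets 2 and 3.*

*Proof.* *Tractability.* All six sets are closed, so Lemma 8 removes open shift amounts. For sets 1–3 we also normalize. Set 1 is then covered by Lemma 12.

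For set 2, give every unknown the offset $dn$, so that all offsets agree. For set 3, put $o(x)=(d+1)n-\kappa(x)$, so that every open term $e$ has offset $(d+1)n-\kappa(e)$. In both cases the formula is aligned, and Lemma 11 applies.

For sets 4–6, fix the parameter values and introduce a Boolean variable for every bit of every distinct subterm. Under a use in $\mathsf V$, each result bit is a constant or a copy of an argument bit. We enumerate two kinds of cases.

- For each atom, either its sides are equal, or we specify their highest differing position and the two bits there. This imposes only equalities and constants on bits, and it determines the truth value of the atom.
- For each subterm $-u$, either $u=0$, or we specify the position of the lowest one-bit of $u$. Then $-u$ agrees with $u$ up to that position and is complementary above it.

There are at most $(2n+1)^d$ combinations, and we keep those that make $\psi$ true. For set 4, the remaining constraints are constants, equalities and disequalities between bits, so they form a 2-CNF formula. For set 5 they are constants, equalities and constraints $c\Leftrightarrow a\wedge b$, so they are Horn. For set 6 they are dual Horn. Apply (F1) and Lemma 7.

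*Hardness.* Suppose $O$ lies in none of the six sets. We may assume that $O$ is closed, because a double use simulates a fixed argument $s$ by a new unknown $y$ and the conjunct $y\approx s$.

If $O$ contains $s\bmod\square$, use Lemma 16. If it contains $s\div\square$ or $\square\cdot\square$, express the divisor problem, at a width $w$ with $2^w>UN$, by $L\le_u x\le_u U$ together with

$$N\div x\not\approx(N-1)\div x\qquad\text{or}\qquad x\cdot y\approx N\wedge y\le_u N,$$

respectively. By closure, these cases include the double uses of $\div$ and $\bmod$.

Otherwise, since $O$ is not within set 1, it contains a mask. By Lemma 13 we may assume that it contains no use of $\cdot$, $\div$ or $\bmod$ at all. The other five sets now give the following.

- **(i)** Since $O$ is not within set 2 or 3, it contains a shift by a fixed amount, or extraction, or both $\square\circ s$ and $s\circ\square$.
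- **(ii)** Since $O$ is not within set 4, 5 or 6, it contains $\square+s$, or both $\square\mathbin{\&}\square$ and $\square\mid\square$, or one of these two together with ${\sim}\square$ or $-\square$.

A mask lets one atom say that two terms agree on any given set of positions. With (i), we can then express, for $w$-bit unknowns $y,z$ and any $0<\sigma<w$, the relation

$$\mathrm{Sh}_\sigma(z,y):\qquad z_i=y_{i+\sigma}\quad\text{for all }i<w-\sigma.$$

Depending on the available use, we require one of the following:

- $z$ agrees with $y\gg\sigma$, or with $y\gg_a\sigma$, below position $w-\sigma$;
- $z\ll\sigma$ agrees with $y$ from position $\sigma$ upwards;
- $z[w-1-\sigma:0]\approx y[w-1:\sigma]$;
- $z\circ0$ agrees with $0\circ y$ on positions $\sigma,\dots,w-1$, where both zeros have width $\sigma$.

Take a monotone SAT instance with $v$ variables and $c$ clauses, and let $w=1+c(v+1)$. Leave position $0$ aside and divide the other positions into $c$ rows. Each row consists of a field of $v$ bits with one guard bit above it. The constraint $\mathrm{Sh}_{v+1}(y,y)$ makes all fields of $y$ hold the same truth assignment.

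Introduce an unknown $z$ that agrees with $y$, in row $j$, on the variables of clause $j$. Require the other field bits in that row to be $0$ for a positive clause and $1$ for a negative one. Require the guard bits and bit $0$ of $z$ to be $0$. Two atoms express all this. A positive clause is satisfied exactly when its field is not all zeros, and a negative clause exactly when its field is not all ones.

If $\square+s\in O$, add to $z$ the constant with value $2^v-1$ in each positive row and $1$ in each negative row. No carry leaves a row. All clauses are satisfied exactly when the guard bits of the sum are $1$ in positive rows and $0$ in negative rows, which one atom tests.

Otherwise, by (ii), we can compute both bitwise conjunction and bitwise disjunction on the positions above $0$. Indeed, if only one is available, De Morgan's law reduces the other to complementation. The complement of a term $e$ on these positions is ${\sim}e$, or $-e'$, where $e'$ is a new unknown that agrees with $e$ there and has lowest bit $1$.

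Introduce unknowns $p,p'$ with $\mathrm{Sh}_1(p',p)$, and impose the following.

- In each positive row, $p$ agrees with $z\mid p'$ on the field, its guard bit is $0$, and its lowest bit is $1$.
- In each negative row, $p$ agrees with $z\mathbin{\&}p'$ on the field, its guard bit is $1$, and its lowest bit is $0$.

The recurrences make the lowest bit of a row the disjunction or conjunction of the field of $z$. So these constraints can be met exactly when all clauses are satisfied.

In both cases each constraint treats all rows at once. The formula therefore has bounded length, and it is satisfiable exactly when the instance is. ∎

## 5 Counterexample-Guided Instantiation with Witnesses

The procedure $\mathsf{CEGQI}$ of [1] decides $\exists\boldsymbol y\,\forall\boldsymbol x.\,\varphi$ by collecting a set $\Gamma$ of instances of $\varphi$. It answers "unsat" if $\Gamma$ is unsatisfiable. It answers "sat" if $\Gamma$ is satisfiable but $\Gamma\wedge\neg\varphi$ is not. Otherwise a *selection function*, given a model of $\Gamma\wedge\neg\varphi$, supplies the next instance.

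A selection function is *1-finite* if it has one possible output, and *monotonic* if it never repeats an instance of $\Gamma$. As in [1], we allow choice terms that are replaced by fresh variables $\boldsymbol k$ and quantifier-free side constraints $\theta$, with $\exists\boldsymbol k.\,\theta$ valid. These constraints count as part of $\Gamma$.

**Theorem 19.** *Let $\mathcal F$ be the class of linear $O$-formulas or the class of all $O$-formulas.*

1. *If $\mathcal F$ is on the tractable side of Theorem 6 or 18, then every $\varphi\in\mathcal F$ has a 1-finite, monotonic, choice-free selection function. With it, $\mathsf{CEGQI}$ stops after at most one instance. For fixed length, this instance is computable in time polynomial in $n$.*
2. *Otherwise, unless NP ⊆ coNP/poly, there is a $d$ such that no selection function makes $\mathsf{CEGQI}$ stop, on all $\varphi\in\mathcal F$ of length at most $d$, with $\Gamma$ of size and width polynomial in $n$.*

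*Proof.* The class $\mathcal F$ is closed under negation. For part 1, always select a witness $\boldsymbol r$ for $\neg\varphi$. Then $\varphi[\boldsymbol r]$ is equivalent to $\forall\boldsymbol x.\,\varphi$. Once this instance is in $\Gamma$, the formula $\Gamma\wedge\neg\varphi$ has no model. This gives both monotonicity and termination.

For part 2, write the final $\Gamma$ as $\theta\wedge\bigwedge_i\varphi[\boldsymbol r_i]$. With either answer, $\Gamma\wedge\neg\varphi$ is unsatisfiable. Hence $\theta$ and the $\boldsymbol r_i$ form a cover of $\neg\varphi$, and Lemma 5 applies. ∎

## 6 Conclusion

We have extended the one-instance guarantee sought in [1] to arbitrary Boolean structure, without choice functions and for every bit-width, over three operator sets for linear formulas and six for arbitrary formulas. For formulas of bounded length, these lists are complete unless NP ⊆ coNP/poly. Under that assumption, the tables of [1] cannot be extended with small conditions even to all equations with two operators.

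The classification concerns operator sets, so particular formulas over a hard set can still have small witnesses. We have not implemented the constructions. The monotone and bitwise witnesses are explicit word-level terms, whereas the arithmetic ones pass through Boolean circuits, and a direct word-level construction for them would be useful. We also leave open which operator sets admit witnesses polynomial in both length and width.
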